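# Gabor Phase Retrieval at the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with $d$ real degrees of freedom is determined by $2d+1$ intensity measurements when the measurement vectors are generic and unrelated to each other. In ptychography and audio processing, however, these vectors are time-frequency shifts of one window. We show that this structure costs essentially nothing. For every ambient dimension $M\gg d$, we construct a set of $(2+o(1))d$ time-frequency shifts such that, for any $d$-dimensional prior and almost every window, the phaseless measurements determine all signals in the prior. When $M$ is prime, $d$ is large and $M\gtrsim d\log^2 d$, exactly $2d+1$ shifts suffice, and this number is optimal. The priors include subspaces, sparse vectors in any dictionary, and ranges of neural networks with arbitrary weights.

## I. Introduction

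In phase retrieval, a signal $x\in\mathbb C^M$ is observed through the intensities $\mathcal A_\Phi(x)=(|\langle x,\varphi\rangle|^2)_{\varphi\in\Phi}$. These are unchanged by a global phase factor. We therefore call $\mathcal A_\Phi$ *injective on* $\mathcal M\subset\mathbb C^M$ if any $x,y\in\mathcal M$ with equal measurements satisfy $xx^*=yy^*$. Ptychography and audio processing lead to measurement vectors of the following form.

**Definition I.1.** Let $T_kx(j)=x(j-k)$, $M_\ell x(j)=e^{2\pi i\ell j/M}x(j)$, and $\pi(k,\ell)=M_\ell T_k$. Given windows $G=(g_1,\dots,g_R)$ and a sampling set $\Lambda\subset\mathbb Z_M^2$, the *Gabor system* $(G,\Lambda)$ consists of the $R|\Lambda|$ vectors $\pi(\lambda)g_r$. For a single window we write $(g,\Lambda)$.

The signals of interest often have far fewer than $M$ degrees of freedom.

**Definition I.2.** A *$d$-dimensional prior* is a set $\mathcal M\subset\mathbb C^M$ that is a countable union of Lipschitz images of subsets of $\mathbb R^d$.

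Examples are semialgebraic sets of real dimension $d$ and ranges of locally Lipschitz maps $\mathbb R^d\to\mathbb C^M$, such as generative networks [HLV18]. Complex $n$-dimensional subspaces and $n$-sparse vectors have $d=2n$. We study the following question.

> *Does phase retrieval on a prior need more measurements with a Gabor system than with unstructured vectors?*

For generic unstructured vectors, $4n-4$ measurements suffice on $\mathbb C^n$ [BCE06, CEHV15], $4n-2$ on $n$-sparse vectors [WX14], and $2d+1$ on semialgebraic priors [DG22]. The proofs vary each measurement vector separately. Fourier magnitudes are treated in [BDES23], where the full power spectrum is measured and the prior is moved by a generic linear map.

Much less is known for Gabor systems. Conditions on the window for $\Lambda=\mathbb Z_M^2$ appear in [BF16, Bar26, Li26]. For prime $M$, Bojarovska and Flinth [BF16] recover $n$-sparse vectors from $O(n^3)$ measurements. Polarization gives $O(M\log M)$ measurements on $\mathbb C^M$, using $O(\log M)$ windows [PS19, Sal23].

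Our starting point is the work of Salanevich [Sal23], who states a multi-window bound $O(n\log n)$ for $n$-dimensional subspaces and asks what happens for generative priors. The subspace theorem there chooses the windows before the subspace. This order cannot work in general: fewer than $M$ vectors have a common nonzero orthogonal vector, which the subspace may contain. We fix the sampling set first, then the prior, and then draw the window.

### A. Main contribution

**Main Theorem.** *There are absolute constants $C,\gamma>0$ with the following property. For all $d\ge1$ and $M\ge Cd$ there is a set $\Lambda\subset\mathbb Z_M^2$ such that, for every $d$-dimensional prior $\mathcal M$, the map $\mathcal A_{(g,\Lambda)}$ is injective on $\mathcal M$ for almost every $g\in\mathbb C^M$. One can take*

1. *$|\Lambda|\le 2d+C(d^2/M+d^{1-\gamma})$ for every such $M$;*
2. *$|\Lambda|=2d+1$ if $M$ is prime, $d\ge C$, and $M\ge Cd\log^2d$.*

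*No set with $|\Lambda|\le 2d$ has this property.*

In prime dimension we also obtain the unstructured counts $4n-4$ and $4n-2$ with one window (Corollary IV.5).

The difficulty is that time-frequency shifts of a signal can satisfy many linear relations, so the measurements need not impose independent conditions on the window. We show that signals with too many relations admit few deformations. They then form a family so small that a generic window separates it anyway. In prime dimension, the remaining relations are handled by reduction to differential operators in characteristic $M$.

The incidence count follows [BCE06, DG22, BDES23], and Fourier bias is used in this setting in [Sal23]. We also adapt the disc argument of Bieri and Strebel [BS80], the mixing estimate of [AS04], counting arguments of Rudin [Rud60] and Erdős and Tetali [ET90], and the balancing argument of Kempf and Ness [KN79]. The reduction modulo a prime is modeled on proofs of Chebotarev's theorem (see [Tao05]).

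### B. Notation and definitions

- We write $m=|\Lambda|$ and $U_\lambda=\pi(\lambda)^*$. The product $U_\lambda U_\mu$ is a unimodular multiple of $U_{\lambda+\mu}$. The matrices $U_\lambda/\sqrt M$, $\lambda\in\mathbb Z_M^2$, form an orthonormal basis for the Frobenius norm $\|\cdot\|_F$.
- $\mathcal X=\{xx^*-yy^*:x,y\in\mathbb C^M\}\setminus\{0\}$. For $X\in\mathcal X$, we denote its range by $P=P_X$ and put $X_\lambda=U_\lambda XU_\lambda^*$.
- For $S\subset\Lambda$, we put $K_S(u)=\operatorname{span}\{U_\lambda u:\lambda\in S\}$ and $W_S=\sum_{\lambda\in S}U_\lambda P$. The orthogonal projection onto a subspace $K$ is $\Pi_K$.
- The sets of *bad windows* and of *relations* are
$$Z_X(S)=\{g:\langle X_\lambda g,g\rangle=0\ \ \forall\lambda\in S\},\qquad \mathcal R_X(S)=\Big\{r\in P^S:\sum_{\lambda\in S}U_\lambda r_\lambda=0\Big\}.$$
We abbreviate $Z_X=Z_X(\Lambda)$. For $X=xx^*-yy^*$, the signals $x,y$ have equal measurements exactly when $g\in Z_X$.
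- For a basis $u,v$ of $P$, we put $\mathcal B_S(u,v)=\{\beta\in\mathbb C^S:\sum\beta_\lambda U_\lambda v\in K_S(u)\}$.

The symbol $\dim$ denotes complex dimension, while $\dim_{\mathbb R}$ and $\operatorname{codim}$ are real. We use standard facts about semialgebraic sets [BCR98]. Sets defined by first-order formulas are semialgebraic. They split into finitely many manifolds on which a given semialgebraic map is smooth of constant rank. Their dimension can be counted fiberwise and is preserved by closure.

Section II reduces injectivity to a codimension estimate and proves the lower bound. Sections III and IV prove parts 1 and 2 of the Main Theorem. Section V lists open questions.

## II. Separating sampling sets

**Definition II.1.** The set $\Lambda$ is *$c$-separating* if there is a semialgebraic null set $\mathcal N\subset\mathbb C^M$ such that $\operatorname{codim}(Z_X\setminus\mathcal N)\ge c$ for all $X\in\mathcal X$.

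**Lemma II.2.** *Let $\Lambda$ be $c$-separating, and let $\Delta$ be the set of normalized nonzero matrices $xx^*-yy^*$ with $x,y\in\mathcal M$. Suppose that $\Delta$ is a countable union of Lipschitz images of subsets of $\mathbb R^n$, where $n<Rc$. Then $\mathcal A_{(G,\Lambda)}$ is injective on $\mathcal M$ for almost every $G\in(\mathbb C^M)^R$. For a $d$-dimensional prior, one can take $n=2d$.*

*Proof.* The semialgebraic set $I=\{(X,G):g_r\in Z_X\setminus\mathcal N\ \forall r\}$ has fibers of real dimension at most $R(2M-c)$ over $\mathcal X$. By the constant rank theorem, $I$ is covered by countably many charts $\mathbb R^a\times\mathbb R^f$, with $f\le R(2M-c)$, in which $X$ is a smooth embedding of the first factor. Hence the part of $I$ above $\Delta$ has Hausdorff dimension at most $n+R(2M-c)<2RM$. Its projection to the windows is null, and so is the set of $G$ with some $g_r\in\mathcal N$.

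The last assertion holds because $\Delta$ is a locally Lipschitz image of a subset of $\mathcal M\times\mathcal M$. ∎

The next lemma gives the lower bound in the Main Theorem.

**Lemma II.3.** *If $1\le R|\Lambda|\le2d<2M$, there is a union of two real affine $d$-dimensional subspaces on which $\mathcal A_{(G,\Lambda)}$ is not injective for a nonempty open set of $G$.*

*Proof.* Let $\rho\le2d$ be the largest rank of the real differential of $x\mapsto\mathcal A_{(G,\Lambda)}(x)$, attained at $(G_0,x_0)$. Let $\mathcal A'_G$ consist of $\rho$ measurements with independent differentials there. Near $(G_0,x_0)$, all measurements are functions of $(G,\mathcal A'_G(x))$.

The level set of $\mathcal A'_{G_0}$ through $x_0$ has dimension $2M-\rho\ge2$. It therefore contains a nearby point $y_0$ with $y_0y_0^*\ne x_0x_0^*$. Choose real $d$-dimensional subspaces $V,V'$ whose images under the differentials at $x_0$ and $y_0$ together span $\mathbb R^\rho$. By the implicit function theorem, for every $G$ near $G_0$ the equation $\mathcal A_G'(x)=\mathcal A_G'(y)$ has a solution near $(x_0,y_0)$ in $(x_0+V)\times(y_0+V')$. ∎

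We next bound the codimension in terms of relations.

**Lemma II.4.** *Let $X\in\mathcal X$ and $S\subset\Lambda$.*

*(a) If $\mathcal R_X(S)=0$, then $\operatorname{codim}Z_X\ge|S|$. In particular, $\operatorname{codim}Z_X\ge m-\dim\mathcal R_X(\Lambda)$.*

*(b) Let $X$ have rank two, let $u,v$ be a basis of $P$, and let $N\subset S$. The set of $g\in Z_X(S)$ with $\{\lambda\in S:g\perp U_\lambda u\}=N$ has codimension at least*
$$|S|-\dim\mathcal B_S(u,v)-|N|+2\dim K_N(u).$$

*Proof.* (a) If the sum $W_S$ is direct, the $|S|$ equations are nontrivial and involve disjoint blocks of linear coordinates of $g$. A relation space of dimension $e$ projects injectively onto some $e$ coordinates, so deleting at most $e$ points removes all relations.

(b) Choose $|S|-\dim\mathcal B_S(u,v)$ points for which the $U_\lambda v$ are independent modulo $K_S(u)$. The corresponding $z_\lambda=\langle g,U_\lambda v\rangle$, together with $\Pi_{K_S(u)}g$, are part of a linear coordinate system. The condition $g\perp K_N(u)$ restricts $\Pi_{K_S(u)}g$ to codimension $2\dim K_N(u)$.

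Fixing this projection fixes all $w_\lambda=\langle g,U_\lambda u\rangle$. The equation at $\lambda$ reads
$$a|z_\lambda|^2+2\operatorname{Re}(bz_\lambda\overline{w_\lambda})+c|w_\lambda|^2=0,$$
where $(a,b)\neq(0,0)$ because $X$ has rank two. For each chosen $\lambda\notin N$, it confines $z_\lambda$ to a set of real dimension at most one. ∎

The first-order deformations of $P$ that preserve its relations form the linear space
$$Y_X=\Big\{\varphi\in\operatorname{Hom}(P,\mathbb C^M):\ \sum_{\lambda\in S}U_\lambda\varphi(r_\lambda)\in W_S\ \text{ for all }S\subset\Lambda,\ r\in\mathcal R_X(S)\Big\}.$$
For $u\in P$, we write $Y_Xu=\{\varphi(u):\varphi\in Y_X\}$.

**Lemma II.5.** *For every $y\ge0$, each of the semialgebraic sets*
$$\mathcal X_y=\{X:\dim Y_X\le y\},\qquad \mathcal U_y=\{u\ne0:\ u\in P_X\text{ and }\dim Y_Xu\le y\text{ for some }X\}$$
*has real dimension at most $2y+4$.*

*Proof.* Split $\mathcal X_y$, or the set of pairs $(X,u)$ defining $\mathcal U_y$, into manifolds on which $\operatorname{rank}X$ and all $\dim\mathcal R_X(S)$ are constant. Along a smooth curve in one of them, choose smoothly varying isomorphisms $\iota_t:P\to P_{X(t)}$ with $\iota_0=\mathrm{id}$. Put $\varphi=\dot\iota_0$.

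The map $r\mapsto\sum_{S}U_\lambda\iota_t(r_\lambda)$ has constant rank, so each $r\in\mathcal R_X(S)$ extends to a smooth curve in its kernel. Differentiating gives $\sum U_\lambda\varphi(r_\lambda)=-\sum U_\lambda\dot r_\lambda\in W_S$. Thus $\varphi\in Y_X$.

It follows that $\dot u\in Y_Xu+P$, and that $\dot X-\varphi X-(\varphi X)^*$ is a Hermitian matrix with range in $P$. In each case the possible derivatives span a space of real dimension at most $2y+4$. ∎

## III. Gabor phase retrieval in arbitrary dimension

We use two constructions, depending on whether $M$ exceeds a fixed power of $m$.

### A. Large ambient dimension

Here $\Lambda$ is a subset of $\mathbb Z^2$, reduced modulo $M$, and $m\ge3$.

**Assumption 1.** The diameter of $\Lambda$ is at most an integer $L$, and its points have distinct time coordinates. No three of the $m(m-1)$ differences $\lambda-\lambda'$, $\lambda\ne\lambda'$, lie on a line.

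Such sets exist with $L=2m^6$. Indeed, draw $m$ independent uniform points from $\{1,\dots,m^6\}^2$. Three distinct vectors $e_i-e_j\in\mathbb R^m$ lie on a sphere, so they are not collinear. Hence each collinearity condition is a nontrivial quadratic equation in the coordinates, and holds with probability at most $2m^{-6}$. There are at most $m^6/6$ such conditions, and two time coordinates coincide with probability at most $m^{-4}$.

**Theorem III.1.** *Let $\Lambda$ satisfy Assumption 1 and let $M\ge10^6L^{10}$. For every subspace $P$ of dimension one or two, the sum $\sum_{\lambda\in\Lambda} U_\lambda P$ becomes direct after deleting at most three points. In particular, $\Lambda$ is $(m-3)$-separating.*

*Proof.* For $\xi\in\mathbb Z^2$, put $V_\xi=\sum_{|\eta|<|\xi|}U_\eta P$. The shifts of $P$ span $\mathbb C^M$, and $M>2(576L^5+1)^2$. Hence there is $\xi$ with
$$|\xi|>288L^5,\qquad U_\xi P\not\subset V_\xi. \tag{1}$$
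Put $\chi(\eta)=\langle\xi,\eta\rangle/|\xi|$ and $\sigma=1/(4L)$. Call $\mu\in\mathbb Z^2$ *flat* if $|\mu|\le2L$ and $|\chi(\mu)|<\sigma$. Any two flat vectors are parallel, since
$$|\det(\mu,\mu')|=|\chi(\mu)\mu'-\chi(\mu')\mu|<1.$$
By Assumption 1, at most one unordered pair of points has a flat difference. Deleting one of its points leaves a set $\Lambda'$ on which the values of $\chi$ are $\sigma$-separated.

Let $u,v$ be a basis of $P$, and write a nonzero relation on $\Lambda'$ as $r_\lambda=\alpha_\lambda u+\beta_\lambda v$. Let $\lambda_\alpha$ and $\lambda_\beta$ maximize $\chi$ on the supports of $\alpha$ and $\beta$. Set $h(r)=\chi(\lambda_\alpha-\lambda_\beta)$, with $h(r)=-\infty$ if $\alpha=0$ and $h(r)=+\infty$ if $\beta=0$.

**Claim 1.** *There are no relations $r,r'$ with $\beta\ne0$, $\alpha'\neq0$, and $h(r')\ge h(r)+\sigma$.*

*Proof of Claim 1.* Otherwise, choose $|h_0|\le2L$ with $h(r)+\sigma/2\le h_0\le h(r')-\sigma/2$. Give the term $U_\eta v$ weight $\chi(\eta)$, and the term $U_\eta u$ weight $\chi(\eta)-h_0$. A shifted copy of $r$ expresses any $U_\eta v$ through terms of weight smaller by at least $\sigma/2$, located within distance $L$ of $\eta$. A shifted copy of $r'$ does the same for $U_\eta u$.

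Apply $24L^2$ rounds of these substitutions to $U_\xi u$ and $U_\xi v$. The weight drops by at least $3L$. So each resulting term is located at a point $\eta$ with $\chi(\eta-\xi)\le-L$ and $|\eta-\xi|\le24L^3$. Then
$$|\eta|^2\le|\xi|^2-2L|\xi|+576L^6<|\xi|^2,$$
contrary to (1). ∎

If $P=\mathbb Cv$, the same substitution, without $u$-terms, shows that there is no nonzero relation on $\Lambda'$. This settles the one-dimensional case with at most one deleted point.

Let $\dim P=2$, and suppose that $r^0$ is a nonzero relation on $\Lambda'$. Take for $v$ its nonzero entry with the largest value of $\chi$, so that $h(r^0)\le-\sigma$. If $h(r^0)=-\infty$, Claim 1 shows that all relations involve only $v$. By the one-dimensional case, they form a space of dimension at most one.

Otherwise, Claim 1 shows that all values $h(r)$ are finite and negative, and that any two differ by less than $\sigma$. The vectors $\lambda_\alpha-\lambda_\beta$ are then nonzero and differ by flat vectors, so they are collinear. Thus $\lambda_\beta$ takes at most two values. Since $r\mapsto\beta$ is injective, the relation space has dimension at most two. Deleting at most two more points and applying Lemma II.4(a) finishes the proof. ∎

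### B. Polynomial ambient dimension

Throughout this subsection, $m$ exceeds a large absolute constant and $8m\le M\le m^{61}$. Choose an integer $1\le q\le61$ with $m^{q-1/2}\le M\le m^{q+1/2}$, and put
$$b=\sqrt m\log m,\qquad D=\lceil m^{3/4}\rceil,\qquad\gamma=\tfrac1{1500},\qquad E=\frac{4m^2}M+m^{1-\gamma}.$$

**Assumption 2.** Every nontrivial character $\psi$ of $\mathbb Z_M^2$ satisfies $|\sum_{\lambda\in\Lambda}\psi(\lambda)|\le b$.

**Assumption 3.** Every $\mu\in\mathbb Z_M^2$ has at most $m^{q+2/3}/M$ representations $\mu=\sum_{i=1}^q(\lambda_i-\lambda_i')$ by points of $\Lambda$ with $\lambda_i\ne\lambda'_j$ for all $i,j$.

**Lemma III.2.** *Draw $m$ time coordinates uniformly without replacement, and $m$ frequencies uniformly and independently. The resulting set satisfies Assumptions 2 and 3 with probability tending to one as $m\to\infty$.*

*Proof.* By Hoeffding's inequality [Hoe63], a given character violates Assumption 2 with probability at most $4\exp(-\log^2m/4)$. Here we condition on the times if the character depends on the frequency, and otherwise use the inequality for sampling without replacement. There are at most $m^{122}$ characters.

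For $j\le2q$, consider equations $c_1\lambda_1+\dots+c_j\lambda_j=\mu$ in distinct points of $\Lambda$, with integers $0<|c_i|\le q$. Conditionally on any of the other points, each point is uniform on at least $M^2/2$ elements. So $t$ pairwise disjoint solutions exist with probability at most $a_j^t/t!$, where $a_j=2q^2m^j/M^2$. For $t=t_j=\lceil\log^2m+8a_j\rceil$ this is at most $\exp(-\log^2m)$. With high probability, therefore, no equation has $t_j$ disjoint solutions.

Every solution meets a maximal disjoint family. Thus the largest number $N_j$ of solutions satisfies $N_j\le j^2t_jN_{j-1}$, with $N_0=1$. Since $a_j\le2q^2$ for $j<2q$,
$$N_j\lesssim(\log m)^{4q}\max(1,m^{2q}/M^2)\le(\log m)^{4q}m^{q+1/2}/M.$$
Collecting repeated points reduces Assumption 3 to boundedly many such equations. ∎

For the rest of the subsection, $\Lambda$ satisfies Assumptions 2 and 3.

**Lemma III.3.** *(a) For positive semidefinite matrices $A,B$,*
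$$\sum_{\lambda\in\Lambda}\operatorname{tr}(AU_\lambda BU_\lambda^*)\le\frac mM\operatorname{tr}A\operatorname{tr}B+b\|A\|_F\|B\|_F.$$

*(b) If $\dim P\le2$ and a subspace $K$ meets $U_\lambda P$ nontrivially for all $\lambda\in S\subset\Lambda$, then $\dim K\ge|S|^2/(4b^2)$.*

*(c) If a matrix $Q$ has rank at most $D$ and operator norm at most one, then*
$$\Big(\sum_{\lambda\ne\lambda'}|\operatorname{tr}(U_\lambda^*U_{\lambda'}Q)|^2\Big)^{1/2}\le4Dm^{1/2-1/(24q)}.$$

*Proof.* (a) The map $B\mapsto\sum U_\lambda BU_\lambda^*$ is diagonal in the orthogonal basis $(U_\nu)$. Its eigenvalue is $m$ for $\nu=0$, and a nontrivial character sum otherwise.

(b) We may assume $r=\dim K\le m$. Part (a), with $A=\Pi_K$ and $B=\Pi_P$, gives $|S|\le r/4+b\sqrt{2r}\le2b\sqrt r$.

(c) Let $H=\sum_{\lambda\ne\lambda'}a_{\lambda\lambda'}U_\lambda^*U_{\lambda'}$, where $\sum|a_{\lambda\lambda'}|^2\le1$. Suppose first that $a$ is supported on $\Lambda_1\times\Lambda_2$, with $\Lambda_1,\Lambda_2$ disjoint. Expanding the trace and using Cauchy–Schwarz and Assumption 3, we get
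$$\operatorname{tr}\big((H^*H)^q\big)\le M\sum_\mu\Big(\sum_{\sum_i(\lambda_i-\lambda_i')=\mu}\ \prod_{i=1}^q|a_{\lambda_i\lambda_i'}|\Big)^2\le m^{q+2/3}.$$
A general $H$ is four times the average of its restrictions over random partitions $\Lambda=\Lambda_1\sqcup\Lambda_2$. Its Schatten $2q$-norm is therefore at most $4m^{1/2+1/(3q)}$. Hölder's inequality gives
$$|\operatorname{tr}HQ|\le4m^{1/2+1/(3q)}D^{1-1/(2q)}\le4Dm^{1/2-1/(24q)}.$$
Maximizing over $a$ proves the assertion. ∎

The key estimate says that many deformations leave room for only a few relations.

**Lemma III.4.** *Let $n\in\{1,2\}$. Let $Y$ be a linear space of $M\times n$ matrices with $\dim Y\ge D$, all of whose nonzero elements have rank $n$. Let $\mathcal R\subset(\mathbb C^n)^\Lambda$ and $W\subset\mathbb C^M$ be subspaces with $\dim W\le2m$. If*
$$\sum_{\lambda\in\Lambda}U_\lambda\, y\, r_\lambda\in W\qquad\text{for all }y\in Y,\ r\in\mathcal R,$$
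*then $\dim\mathcal R\le E$.*

*Proof.* We may assume $\dim Y=D$. We first arrange that an orthonormal basis $y^1,\dots,y^D$ of $Y$ satisfies
$$\sum_i(y^i)^*y^i=\frac DnI_n. \tag{2}$$
This is automatic for $n=1$. For $n=2$, the hypotheses are preserved by $y\mapsto yA$, $r_\lambda\mapsto A^{-1}r_\lambda$, where $A\in SL_2(\mathbb C)$. The rank condition and compactness give $\|yA\|_F\ge c\|y\|_F\|A\|_F$ on $Y$, for some $c>0$. Hence the Gram determinant of the image of a fixed basis attains its minimum over $A$. Replace $Y$ by the minimizer. Differentiating along $e^{tH}$, for traceless Hermitian $H$, gives (2).

Consider the positive semidefinite forms
$$\Gamma(r)=\sum_i\Big\|\sum_\lambda U_\lambda y^ir_\lambda\Big\|^2,\qquad\Gamma_W(r)=\sum_i\Big\|\Pi_W\sum_\lambda U_\lambda y^ir_\lambda\Big\|^2.$$
They agree on $\mathcal R$. The entries of $\Gamma$ are $\operatorname{tr}(U_\lambda^*U_{\lambda'}Q_{a'a})$, where $Q_{a'a}=\sum_iy^i_{a'}(y^i_a)^*$ and subscripts denote columns. Each $Q_{a'a}$ is a block of the projection onto $Y$, so it has rank at most $D$ and norm at most one. By (2) and Lemma III.3(c),
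$$\Big\|\Gamma-\frac DnI\Big\|_F\le4nDm^{1/2-1/(24q)}.$$
Lemma III.3(a), with $A=\Pi_W$ and $B=\sum_aQ_{aa}$, gives
$$\operatorname{tr}\Gamma_W\le2m^2D/M+nb\sqrt{2mD}.$$
We now take the trace of $\Gamma$ over $\mathcal R$ and use $\dim\mathcal R\le2m$:
$$\frac Dn\dim\mathcal R\le\frac{2m^2D}M+nb\sqrt{2mD}+4\sqrt2\,nDm^{1-1/(24q)}.$$
Since $24q\le1464<1500$ and $m$ is large, $\dim\mathcal R\le E$. ∎

**Theorem III.5.** *The set $\Lambda$ is $(m-2E)$-separating. Moreover, if $X$ has rank two and $\dim Y_X>2D$, then $P$ has a basis $u,v$ with $\dim\mathcal B_\Lambda(u,v)\le E$.*

*Proof.* We begin with a weaker bound that holds without exceptions.

**Claim 2.** *Every $X\in\mathcal X$ satisfies $\operatorname{codim}Z_X\ge m/(4\log^2m)$.*

*Proof of Claim 2.* Take a manifold $\Sigma\subset Z_X$ of maximal dimension on which $\{\lambda:X_\lambda g=0\}$ is constant. Let $K$ be the complex span of its real normal space at a point $g$. If $X_\lambda g\ne0$, then this vector, which is half the gradient of an equation of $Z_X$, lies in $K\cap U_\lambda P$. Otherwise $\Sigma\perp U_\lambda P$, so $U_\lambda P\subset K$. Now apply Lemma III.3(b) and $\dim K\le\operatorname{codim}Z_X$. ∎

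Let $\mathcal N_1$ be the union of the sets $Z_X$ with $X\in\mathcal X_{2D}$. By Claim 2 and Lemma II.5, it is null.

Let $\mathcal N_2$ consist of the windows that, for some $u\in\mathcal U_D$, are orthogonal to $U_\lambda u$ for at least $m^{9/10}$ points $\lambda\in\Lambda$. For fixed $u$, this condition has codimension at least $m^{4/5}/(4\log^2m)$ by Lemma III.3(b). Since $\dim_{\mathbb R}\mathcal U_D\le2D+4$, the set $\mathcal N_2$ is also null.

Put $\mathcal N=\mathcal N_1\cup\mathcal N_2$. It remains to consider $X$ with $\dim Y_X>2D$.

*Case 1: $\dim Y_Xu>D$ for all nonzero $u\in P$.* If $\dim P=2$, the noninjective maps in $Y_X$ form a closed cone. It is a union, over the projective line of $P$, of subspaces of complex codimension at least $D+1$. So a generic $D$-dimensional subspace of $Y_X$ meets it only at zero. If $\dim P=1$, all nonzero maps are injective. In both cases Lemma III.4 gives $\dim\mathcal R_X(\Lambda)\le E$. Hence $\operatorname{codim}Z_X\ge m-E$, and $\dim\mathcal B_\Lambda(u,v)\le E$ for any basis.

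*Case 2: $\dim Y_Xu\le D$ for some nonzero $u\in P$.* Then $\dim P=2$ and $u\in\mathcal U_D$. Complete $u$ to a basis $u,v$. The space $Y=\{\varphi(v):\varphi\in Y_X,\ \varphi(u)=0\}$ has dimension greater than $D$. Each $\beta\in\mathcal B_\Lambda(u,v)$ is the $v$-component of a relation, so $\sum\beta_\lambda U_\lambda y\in W_\Lambda$ for all $y\in Y$. Lemma III.4 with $n=1$ gives $\dim\mathcal B_\Lambda(u,v)\le E$. By Lemma II.4(b),
$$\operatorname{codim}(Z_X\setminus\mathcal N)\ge m-E-m^{9/10}\ge m-2E.\qquad∎$$

*Proof of part 1 of the Main Theorem.* Let $d\ge d_0$, where $d_0$ is a large constant, and let $M\ge128d$. Put
$$m=\lceil2d+128d^2/M+2(4d)^{1-\gamma}\rceil+1\le4d.$$
Use Theorem III.5 if $M\le m^{61}$, and Theorem III.1 otherwise. Either gives a $c$-separating set with $c>2d$, and Lemma II.2 applies. For $d<d_0$, use the set constructed for $d_0$ and enlarge $C$. ∎

A bounded number of windows removes the restriction on $d/M$.

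**Corollary III.6.** *For every $\varepsilon>0$ there are $R$ and $C_\varepsilon$ such that, for all $M\ge R$ and $1\le d\le2M$, some $\Lambda$ with $R|\Lambda|\le(2+\varepsilon)d+C_\varepsilon$ gives injectivity on any $d$-dimensional prior for almost all $R$-tuples of windows.*

*Proof.* Take $R$ large, use the set just constructed for $\lceil d/R\rceil\le3M/R$, and apply Lemma II.2. ∎

## IV. The optimal number of measurements in prime dimension

In this section, $M=p$ is prime and the points of $\Lambda$ have distinct time coordinates. For $\alpha\in\mathbb C^S$, we write $A_\alpha=\sum_{\lambda\in S}\alpha_\lambda U_\lambda$.

### A. Reduction to differential operators

Extend the $p$-adic absolute value $|\cdot|_p$ to $\mathbb C$. Let $\mathcal O$ be its valuation ring, and $\mathbb F$ its residue field, which is algebraically closed of characteristic $p$. A tilde denotes reduction to $\mathbb F$. By Gaussian elimination, every subspace of $\mathbb C^n$ has a basis in $\mathcal O^n$ whose reduction is independent. Consequently, reduction of subspaces preserves dimension and commutes with taking annihilators.

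Fix $S\subset\Lambda$ with $|S|=s\ge1$. Let $\omega=e^{2\pi i/p}$, so that $|p|_p=|\omega-1|_p^{p-1}$. Choose $\epsilon$ with $\epsilon^{s+2}=\omega-1$, and put $t=(T_1-I)/\epsilon$. We use the basis $t^i\delta_0$, $0\le i<p$, of $\mathbb C^p$.

Expanding $(1+\epsilon t)^p=1$ shows that $t$ has entries in $\mathcal O$ and reduces to multiplication by $t$ on $\mathbb F[t]/(t^p)$. Moreover,
$$M_\ell\delta_0=\delta_0,\qquad M_\ell tM_\ell^{-1}=\omega^\ell t+(\omega^\ell-1)/\epsilon\equiv t\pmod{\epsilon^s}.$$
Thus $M_\ell\equiv I$ modulo $\epsilon^s$. For $\lambda=(k,\ell)$, let $\kappa_\lambda\in\{0,\dots,p-1\}$ represent $-k$. Then
$$U_\lambda\equiv\sum_{i<s}\binom{\kappa_\lambda}i\epsilon^it^i\pmod{\epsilon^s}.$$

Give $\alpha\in\mathbb C^S$ the coordinates $\hat\alpha_i=\epsilon^i\sum_\lambda\alpha_\lambda\binom{\kappa_\lambda}i$, $0\le i<s$. Call $\alpha$ *integral* if they all lie in $\mathcal O$. The $\kappa_\lambda$ are distinct modulo $p$, so the matrix $\big(\binom{\kappa_\lambda}i\big)$ is invertible over $\mathcal O$. An integral $\alpha$ therefore has entries in $\epsilon^{1-s}\mathcal O$. It follows that
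$$A_\alpha\ \text{ reduces to multiplication by }\ \tilde\alpha(t):=\sum_{i<s}\widetilde{\hat\alpha_i}\,t^i\ \text{ on }\mathbb F[t]/(t^p). \tag{3}$$

Under the pairing $\sum_\lambda\alpha_\lambda z(\lambda)$, the dual lattice is spanned by the functions
$$\epsilon^i\binom{\kappa}{i}=\frac{\tau(\tau-\epsilon)\cdots(\tau-(i-1)\epsilon)}{i!},\qquad \tau(\lambda)=\epsilon\kappa_\lambda .$$
With pointwise multiplication, this lattice is the ring $\mathcal O[\tau]/\prod_\lambda(\tau-\epsilon\kappa_\lambda)$. It reduces to $\mathbb F[\tau]/(\tau^s)$, and the pairing reduces to
$$(\tilde\alpha,F)\mapsto(\tilde\alpha(\partial)F)(0),\qquad\partial=d/d\tau. \tag{4}$$

**Lemma IV.1.** *(a) If $0\ne\alpha\in\mathbb C^S$, then $\dim\ker A_\alpha<|S|$.*

*(b) There is a semialgebraic null set $\mathcal N_0$ such that, for every $g\notin\mathcal N_0$ and every $u\ne0$, the vectors $U_\lambda u$, $\lambda\in\Lambda$, that are orthogonal to $g$ are linearly independent.*

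*Proof.* (a) Scale $\alpha$ so that it is integral and $\tilde\alpha\ne0$. Apply (3), noting that reduction cannot increase rank.

(b) For $1\le c\le s$, the closed cone $\{\alpha\in\mathbb C^S:\dim\ker A_\alpha\ge c\}$ meets a $c$-dimensional coordinate subspace only at zero, by (a). So it has dimension at most $s-c$. The pairs of lines $(\mathbb C\alpha,\mathbb Cu)$ with $A_\alpha u=0$ thus form a variety of dimension at most $s-2$.

If $(U_\lambda u)_{\lambda\in S}$ is minimally dependent, then $g\perp K_S(u)$ imposes $s-1$ complex conditions. The union of these sets of windows over all $u$ and $S$ has real dimension at most $2M-2$. ∎

**Lemma IV.2.** *Let $p>2s$, and let $B(F,H)=\sum_{i,j<s}c_{ij}\,\partial^iF\,\partial^jH$, where the $c_{ij}\in\mathbb F$ are not all zero. In the space of pairs of polynomials of degree less than $2s$, the cone $\{B(F,H)\equiv0\bmod\tau^s\}$ has codimension at least $s$ over $\mathbb F$.*

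*Proof.* Write $B(F,H)=\sum_{j\le n}f_j\partial^jH$, where $f_j=c_j(\partial)F$ and $c_n\ne0$. The linear map $F\mapsto f_n\bmod\tau^s$ is onto. Hence the set where $f_n$ vanishes to order at least $a\le s$ has codimension $a$. It suffices to show that, when $\operatorname{ord}f_n=a<s$, the map $H\mapsto B(F,H)\bmod\tau^s$ has rank at least $s-a$.

Let $e=\min_j(\operatorname{ord}f_j-j)$, so that $-n\le e\le a-n$. Then
$$B(F,\tau^i)=I(i)\tau^{i+e}+\text{higher powers},$$
where $I$ is a nontrivial combination of falling factorials of degree at most $n$. The integers $0\le i<s-e$ are less than $2s$, hence distinct modulo $p$. At least $s-e-n\ge s-a$ of them satisfy $I(i)\ne0$. The corresponding images have distinct orders below $s$. ∎

We can now show that small subsystems have full codimension.

**Lemma IV.3.** *Let $X$ have rank two, and let $S\subset\Lambda$ have $s<p/2$ points. If $\dim Y_X>6s$, then $\operatorname{codim}(Z_X(S)\setminus\mathcal N_0)\ge s$.*

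*Proof.* View $\mathcal R=\mathcal R_X(S)$ as a subspace of $\mathbb C^S\otimes P$. Given a basis of $P$, any two relations $(\alpha,\beta)$ and $(\alpha',\beta')$ define an operator
$$\begin{pmatrix}A_\alpha&A_\beta\\A_{\alpha'}&A_{\beta'}\end{pmatrix}. \tag{5}$$
It maps $Y_X$ into $W_S^2$, which has dimension at most $4s$. So its kernel has dimension greater than $2s$.

Suppose first that every tensor in $\mathcal R$ has rank at most one. Then either $\mathcal R=\alpha\otimes P$ with $\alpha\ne0$, or $\mathcal R\subset\mathbb C^S\otimes u$ with $u\neq0$. The first option contradicts the kernel bound for (5), by Lemma IV.1(a). In the second, $\mathcal B_S(u,v)=0$, and Lemmas II.4(b) and IV.1(b) give the result.

Now suppose that some relation has rank two. Choose a basis $x_1,x_2$ of $P$ in which its components $\alpha,\beta$ are integral, with $\tilde\alpha,\tilde\beta$ independent over $\mathbb F$. Every integral relation $(\alpha',\beta')$ then satisfies
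$$\tilde\alpha\tilde\beta'-\tilde\beta\tilde\alpha'=0\quad\text{in }\mathbb F[t]. \tag{6}$$
Otherwise the reduction of (5) would be a matrix over $\mathbb F[t]$ with nonzero determinant of degree less than $2s$. By the Smith normal form, its kernel on $(\mathbb F[t]/(t^p))^2$ would have dimension less than $2s$.

Let $V\subset(\mathbb C^S)^2$ be the annihilator of $\mathcal R$. It consists of the pairs $z_a(\lambda)=\langle U_\lambda x_a,g\rangle$ with $g\in\mathbb C^M$. By (4) and (6), its reduction contains all pairs
$$\big(\phi_1(\partial)F,\ \phi_2(\partial)F\big)\bmod\tau^s,\qquad(\phi_1,\phi_2)=(\tilde\beta,-\tilde\alpha).$$

Apply the same argument to the complex conjugate data. Since $\overline{U_{(k,\ell)}}=U_{(k,-\ell)}$, the time coordinates, and hence the lattices, are the same. We obtain a possibly different basis $x_1',x_2'$ of $P$ and independent polynomials $\phi_1',\phi_2'$. The space $V'$ of pairs $z'_{a'}(\lambda)=\overline{\langle U_\lambda x'_{a'},g\rangle}$ has a reduction containing all $(\phi_1'(\partial)H,\phi_2'(\partial)H)\bmod\tau^s$.

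The equations of $Z_X(S)$ read
$$\sum_{a,a'}c_{aa'}z_az'_{a'}=0\quad\text{in }\mathbb C^S, \tag{7}$$
where we scale the coefficients so that $\max|c_{aa'}|_p=1$. The pairs $(z,z')$ arising from a common $g$ form a totally real subspace of $V\times V'$ of half the real dimension. So it suffices to prove that (7) has complex codimension at least $s$ in $V\times V'$.

On the pairs described above, the reduction of (7) is $B(F,H)\equiv0\bmod\tau^s$. The symbol of $B$ is $\sum c_{aa'}\phi_a(t)\phi_{a'}'(t')$, with reduced coefficients, and it is nonzero by independence. By Lemma IV.2, some $s$-dimensional space of pairs $(F,H)$ contains no nonzero solution.

Map a basis of this space to the reduction of $V\times V'$, and lift it to $V\times V'$. No nontrivial combination of the lifts solves (7), since normalizing its coefficients and reducing would produce a nonzero solution over $\mathbb F$. Thus the cone (7) meets an $s$-dimensional subspace only at zero, as required. ∎

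### B. Removing the error term

**Theorem IV.4.** *Let $m\ge20$, and suppose that for some $E\ge0$:*

*(i) $\Lambda$ is $0.9m$-separating;*

*(ii) whenever $X$ has rank two and $\dim Y_X>m/3$, some basis $u,v$ of $P$ satisfies $\dim\mathcal B_\Lambda(u,v)\le E$;*

*(iii) $\dim K_S(u)\ge3E$ for all $u\ne0$ and all $S\subset\Lambda$ with $|S|\ge m/18$.*

*Then $\Lambda$ is $m$-separating.*

*Proof.* By Lemma II.5, $\dim_{\mathbb R}\mathcal X_{m/3}\le2m/3+4<0.9m$. By (i), the union of the corresponding sets $Z_X$ is null. Let $\mathcal N$ be the closure of its union with $\mathcal N_0$.

If $X$ has rank one, Lemma IV.1(b) shows that $Z_X\setminus\mathcal N$ is empty or has codimension $2m$. So let $X=xx^*-yy^*$ have rank two, with $\dim Y_X>m/3$.

Each $g\in Z_X$ determines unimodular numbers $\theta_\lambda$ such that
$$g\perp U_\lambda(x-\theta_\lambda y), \tag{8}$$
where we set $\theta_\lambda=1$ if $X_\lambda g=0$. Let
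$$J_\theta=\Big\{a\in\mathbb C^\Lambda:\sum_\lambda a_\lambda U_\lambda(x-\theta_\lambda y)=0\Big\}.$$
Split $Z_X\setminus\mathcal N$ into finitely many semialgebraic pieces on which the following are constant: the dimension $j$ of $J_\theta$, the union $S$ of the supports of its elements, and the set $N=\{\lambda:X_\lambda g=0\}$.

Fix a piece $\Sigma$. Put $s=|S|$, and let $\Theta$ be the set of restrictions $\theta|_S$ arising from $\Sigma$. For fixed $\theta$, the solutions of (8) form a space of real dimension $2(M-m+j)$. Hence
$$\dim_{\mathbb R}\Sigma\le\dim_{\mathbb R}\Theta+(m-s)+2(M-m+j).$$
The theorem therefore follows from the next claim.

**Claim 3.** $\dim_{\mathbb R}\Theta+2j\le s$.

*Proof of Claim 3.* This is trivial for $s=0$. Suppose that $0<s\le m/18$. For $\theta\in\Theta$, impose (8) only at the points of $S$. This gives a linear subspace of $Z_X(S)$ of real dimension $2(M-s+j)$.

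Its points outside $\mathcal N$ with $X_\lambda g\ne0$ for all $\lambda\in S\setminus N$ form a nonempty relatively open set. Any such point determines $\theta|_S$, so these sets are disjoint for distinct $\theta\in\Theta$. Lemma IV.3 gives
$$\dim_{\mathbb R}\Theta+2(M-s+j)\le2M-s,$$
which is the claim.

Now suppose that $s>m/18$, and take $u,v$ from (ii). Write $x-\theta_\lambda y=\alpha_\lambda u+\beta_\lambda v$. The map $a\mapsto(a_\lambda\beta_\lambda)$ sends $J_\theta$ into $\mathcal B_\Lambda(u,v)$. It is injective: a nonzero element of its kernel would give a relation among vectors $U_\lambda u$ orthogonal to $g$, contrary to Lemma IV.1(b). Thus $j\le E$.

Projecting relations onto their $v$-components and using (iii), we also get
$$\dim\mathcal R_X(S)\le E+s-\dim K_S(u)\le s-2E.$$
A generic element of $J_\theta$ has support $S$. So $\Theta$ lies in the image of $\mathcal R_X(S)$ under the rational map
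$$(a_\lambda x+a'_\lambda y)_{\lambda\in S}\mapsto(-a_\lambda'/a_\lambda)_{\lambda\in S}.$$
Since the unit torus is totally real, its intersection with a complex variety of dimension $n$ has real dimension at most $n$. Therefore $\dim_{\mathbb R}\Theta\le s-2E\le s-2j$. This proves the claim and the theorem. ∎

*Proof of part 2 of the Main Theorem.* Let $m$ be large and $M\ge C_1m\log^2m$, for a large absolute constant $C_1$. Both constructions of Section III have distinct time coordinates.

If $M>m^{61}$, Theorem III.1 gives (i)–(iii) with $E=6$. If $M\le m^{61}$, Theorem III.5 gives (i) and (ii) with $E=4m^2/M+m^{1-\gamma}$. Lemma III.3(b) then gives (iii), because $m/(1296\log^2m)\ge3E$.

Thus an $m$-separating set of $m$ points exists. Take $m=2d+1$ and apply Lemma II.2. ∎

**Corollary IV.5.** *There is an absolute constant $C'$ such that the following holds for $n\ge C'$ and prime $M\ge C'n\log^2n$. For almost every window, and with a sampling set depending only on $M$ and the number of measurements,*

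- *$4n-4$ measurements suffice on any given complex subspace of dimension $n$;*
- *$4n-2$ suffice on the $n$-sparse vectors in any given finite dictionary;*
- *$4n+1$ suffice on the range of any given locally Lipschitz map $\mathbb C^n\to\mathbb C^M$.*

*Proof.* The normalized differences have real dimension at most $4n-5$, $4n-3$, and $4n$, respectively. Apply Lemma II.2 to the $m$-separating sets just constructed. ∎

## V. Discussion

For injectivity on low-dimensional priors, the shifts of one generic window are asymptotically as efficient as unstructured vectors in every ambient dimension. In prime dimension they attain the optimal count $2d+1$. This answers the injectivity question for generative priors raised in [Sal23], with no randomness or genericity assumption on the generator.

The absolute constants in our proofs are very large, and we obtain neither stability constants nor a reconstruction algorithm. It remains open whether $2d+1$ measurements suffice for composite $M$, for small $d$, or for $d$ proportional to $M$. It would also be useful to treat windows of short support and product sampling sets, as used in ptychography.
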